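# A Short Proof of False Discovery Rate Control for Multiple Testing of Submatrices of a Precision Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Xia, Cai and Cai (2018) introduced a procedure for finding the conditionally dependent pairs of variable groups in a Gaussian graphical model. Their main theorem states that it controls the false discovery rate (FDR) and false discovery proportion (FDP) asymptotically. Results of this kind are usually proved by estimating joint tail probabilities of test statistics, with separate arguments for weakly and strongly correlated pairs.

We give a short, self-contained proof in which no joint tail probability appears. The variance of the number of false rejections is bounded by applying one Gaussian variance inequality twice, and a conditioning argument replaces normal approximation. As in the original theorem, the eigenvalues of the precision matrix are bounded away from zero and infinity, the group sizes are bounded, and the regression estimates satisfy two rate conditions. The dimension $p$ and sample size $n$ need only satisfy $\log p=o(n^{1/3})$, and the proportion of true nulls is unrestricted.

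**Keywords:** Conditional dependence; Efron–Stein inequality; false discovery proportion; false discovery rate; Gaussian graphical model; multiple testing; precision matrix

## 1 Introduction

Learning which parts of a large network interact requires many dependent tests. For Gaussian graphical models, Liu (2013) developed edgewise tests with asymptotic FDR control, and Xia et al. (2015) treated differences between two networks. Xia et al. (2018) moved from edges to groups of variables, such as gene pathways. In each case the main theoretical task is to show that the number of false rejections stays close to its mean, even at thresholds where that mean grows very slowly.

In this paper we give a simple argument for this concentration, and with it a new proof of Theorem 3 of Xia et al. (2018). We begin with the testing problem and then explain the argument and its sources.

### 1.1 Multiple Testing of Between Group Interactions

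Let $X_1,\dots,X_n$ be independent $N_p(\mu,\Sigma)$ vectors, and let $\Omega=(\omega_{i,j})=\Sigma^{-1}$. Given disjoint nonempty sets $\mathcal J_1,\dots,\mathcal J_M\subset\{1,\dots,p\}$, consider the $\mathcal M=M(M-1)/2$ hypotheses

$$
H_{0,m,h}:\ \Omega_{\mathcal J_m\times\mathcal J_h}=0,\qquad 1\le m<h\le M. \tag{1}
$$

Each says that two groups are independent given all other variables. The procedure of Xia et al. (2018) forms a sum of squares for each submatrix and refers it to an estimated mixture of $\chi_1^2$ variables. It then applies a truncated version of the rule of Benjamini and Hochberg (1995).

### 1.2 Concentration of the Number of False Rejections

The established method, due in this model to Liu (2013), expands the variance of the number of false rejections over pairs of hypotheses. It classifies the pairs by the entries of $\Omega$ that link them, and estimates their joint tails by moderate deviation results. Zheng and Allen (2022) avoid a polynomial bound on $p$ in a related edgewise problem, while retaining a weak correlation assumption. For statistics that are themselves jointly Gaussian, exceedance counts have been studied through Hermite expansions (Delattre and Roquain, 2016; Shang and Guo, 2026) and maximal inequalities (Wei, 2026). The statistics for (1) are instead built from products of Gaussian variables.

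Our proof works with the Gaussian data directly. Up to a negligible error, the test of $H_{0,m,h}$ depends on two blocks $Y_m,Y_h$ of regression errors. A Gaussian Efron–Stein inequality reduces the variance of the whole count to second moments of the counts involving a single group $m$. The blocks $Y_h$ for which $H_{0,m,h}$ holds are *jointly* independent of $Y_m$. We may therefore condition on $Y_m$ and apply the same inequality again. Only the tail probability of a single statistic remains, and given $Y_m$ that statistic is exactly the norm of a Gaussian vector.

The individual tools are known. The variance inequality extends that of Efron and Stein (1981) and is a form of the spectral gap bound for the Gaussian Gibbs sampler. Both it and its proof by Hermite expansion come from that literature (Goodman and Sokal, 1989; Amit, 1996); see Ascolani et al. (2024) for log-concave distributions. The expansion of the residual covariances follows Liu (2013) and Xia et al. (2015), and passing to a grid of thresholds is also standard in that work. Conditioning on one block is a classical device of multivariate analysis (Anderson, 2003). Our contribution is to combine it with the repeated variance inequality, which removes the analysis of pairs of hypotheses. We prove each of these steps below.

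### 1.3 Structure of the Paper

Section 2 recalls the test of one submatrix, and Section 3 compares its $p$-value with an oracle version. Section 4 states the results on multiple testing, and Section 5 discusses their scope. The proofs are in the supplement that follows the references.

## 2 Testing a Given Submatrix

### 2.1 Notation and Definitions

For a vector $v$, let $v(j)$ be its $j$th entry and $|v|_q$ its $\ell_q$ norm. The coordinate vectors are $e_1,\dots,e_p$. The spectral, Frobenius and entrywise maximum norms of a matrix are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$. Put $G(t)=2\{1-\Phi(t)\}$. For a symmetric $K\times K$ matrix $\Gamma$, define

$$
Q_\Gamma(u)=\Pr(Z^\top\Gamma Z\ge u^2),\qquad Z\sim N(0,I_K),\quad u\ge0 .
$$

This function depends only on the eigenvalues of $\Gamma$. If $\Gamma$ is positive definite, it is the tail function of the Euclidean norm of a $N(0,\Gamma)$ vector.

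Let $D$ be the diagonal part of $\Omega$, and let $\mathbf R=D^{-1/2}\Omega D^{-1/2}$. Write $\mathbf R_m$ for its $\mathcal J_m\times\mathcal J_m$ block, and likewise for other $p\times p$ matrices. Let $\mathcal H_0$ be the set of pairs $m<h$ for which (1) holds, and put $\mathcal M_0=|\mathcal H_0|$.

### 2.2 Testing Procedure

Let $\beta_i$ be the coefficient vector in the population regression of variable $i$ on the others. The vector $b_i=\Omega e_i/\omega_{i,i}$ has $i$th entry $1$, and its other entries form $-\beta_i$. The regression errors have covariances

$$
r_{i,j}=b_i^\top\Sigma b_j=\omega_{i,j}/(\omega_{i,i}\omega_{j,j}).
$$

Given estimates $\hat\beta_i$, form $\hat b_i$ in the same way. With $\hat\Sigma=n^{-1}\sum_k(X_k-\bar X)(X_k-\bar X)^\top$, the residual covariances and their bias corrections are

$$
\tilde r_{i,j}=\hat b_i^\top\hat\Sigma\hat b_j,\qquad
\hat r_{i,j}=-\tilde r_{i,j}+\tilde r_{i,i}\hat b_j(i)+\tilde r_{j,j}\hat b_i(j). \tag{2}
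$$

In particular $\hat r_{i,i}=\tilde r_{i,i}$. Define $\tilde T_{i,j}=\hat r_{i,j}/(\hat r_{i,i}\hat r_{j,j})^{1/2}$ and

$$
W_{i,j}=W_{j,i}=\frac{\sqrt n\,\tilde T_{i,j}}{\{1+\hat b_j(i)^2\,\hat r_{i,i}/\hat r_{j,j}\}^{1/2}},\qquad i<j. \tag{3}
$$

The statistic, its $p$-value and its normal quantile transform are

$$
S_{m,h}=\sum_{i\in\mathcal J_m,\,j\in\mathcal J_h}W_{i,j}^2,\qquad
P_{m,h}=Q_{\tilde T_m\otimes\tilde T_h}(S_{m,h}^{1/2}),\qquad
N_{m,h}=G^{-1}(P_{m,h}).
$$

These are the quantities of Xia et al. (2018), written in matrix notation. Any convention may be used if a denominator vanishes, an event whose probability tends to zero under the conditions below.

## 3 Theory for a Given Submatrix

We use two conditions throughout.

**(A1)** For constants $C_0$ and $L$, the eigenvalues of $\Omega$ lie in $[C_0^{-1},C_0]$ and $\max_m|\mathcal J_m|\le L$. Moreover, $\log p=o(n^{1/3})$.

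**(A2)** $\max_i|\hat\beta_i-\beta_i|_1=o_P\{(\log p)^{-1}\}$ and $\max_i|\hat\beta_i-\beta_i|_2=o_P\{(n\log p)^{-1/4}\}$.

Condition (A2) consists of equations (4) and (5) of Xia et al. (2018). Condition (A1) is their (C1), with $n^{1/3}$ in place of $n^{1/5}$.

**Remark 1.** Condition (C1) asks that the group sizes not depend on $n$ or $p$. We read this as a bound common to all groups. Section S.5 shows that the original theorem would be false if it allowed $|\mathcal J_m|=m$.

An orthogonal transformation of the sample gives $\hat\Sigma=U^\top U/n$, where $U$ has $n-1$ independent $N(0,\Sigma)$ rows. The matrix $Y=U\Omega D^{-1/2}$ then has independent $N(0,\mathbf R)$ rows. Let $Y_m$ consist of its columns in $\mathcal J_m$. For $m\ne h$, define the oracle statistic and $p$-value by

$$
V_{m,h}=n^{-1/2}\|Y_m^\top Y_h\|_F,\qquad P^*_{m,h}=Q_{\mathbf R_m\otimes\mathbf R_h}(V_{m,h}).
$$

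Both are symmetric in $m$ and $h$. Under the null, the oracle $p$-value is close to the actual one, and it is nearly uniform even conditionally on $Y_m$.

**Proposition 1.** *Suppose that (A1) and (A2) hold and $n,p\to\infty$.*

*(i) We have $\max_{(m,h)\in\mathcal H_0}|\log(P_{m,h}/P^*_{m,h})|\to0$ in probability.*

*(ii) There are constants $\eta_n\to0$ and events $\mathcal G_m$, determined by $Y_m$, with the following property. For large $n$, $\Pr(\mathcal G_m^c)\le p^{-6}$, and on $\mathcal G_m$,*

$$
\big|\Pr(P^*_{m,h}\le s\mid Y_m)-s\big|\le\eta_n s
$$

*for all $s\in[p^{-3},1]$ and all $h\neq m$ with $\Omega_{\mathcal J_m\times\mathcal J_h}=0$.*

## 4 Multiple Testing with FDR Control

### 4.1 Multiple Testing Procedure

Let $R(t)$ be the number of pairs $m<h$ with $N_{m,h}\ge t$, and let $R_0(t)$ be the number of these in $\mathcal H_0$. Set $\mathrm{FDP}(t)=R_0(t)/\{R(t)\vee1\}$, and let the FDR be the expected FDP. Put

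$$
t_*=\sqrt{2\log\mathcal M-2\log\log\mathcal M},\qquad t_\dagger=\sqrt{2\log\mathcal M}.
$$

For a level $\alpha\in[0,1]$, the procedure has three steps.

1. Compute all the $N_{m,h}$.
2. Let $\mathcal D$ be the event that the set below is nonempty. On $\mathcal D$ take
$$
\hat t=\inf\big\{0\le t\le t_*:\ \mathcal M G(t)\le\alpha\{R(t)\vee1\}\big\}, \tag{4}
$$
and otherwise take $\hat t=t_\dagger$.
3. Reject $H_{0,m,h}$ when $N_{m,h}\ge\hat t$.

### 4.2 Theoretical Properties

Our main result gives the first-order behavior of the FDP.

**Theorem 1.** *Suppose that (A1) and (A2) hold. As $n,M\to\infty$,*

$$
\mathrm{FDP}(\hat t)=\alpha\,\frac{\mathcal M_0}{\mathcal M}\,I(\mathcal D)+o_P(1). \tag{5}
$$

*Consequently, $\limsup\mathrm{FDR}(\hat t)\le\alpha$, and $\Pr\{\mathrm{FDP}(\hat t)\le\alpha+\varepsilon\}\to1$ for every $\varepsilon>0$.*

**Remark 2.** Theorem 1 contains Theorem 3 of Xia et al. (2018), which assumes in addition that $p\le cn^r$ and $\mathcal M_0/\mathcal M\to1$. That theorem also assumes, for some $\gamma>0$ and every $\tau>0$, that each group is linked to $o(M^\tau)$ others by entries of magnitude at least $(\log\mathcal M)^{-2-\gamma}$. We do not use this last condition, but omitting it adds no generality. Since $\sum_j\omega_{i,j}^2\le C_0^2$, the number of such links is always at most $LC_0^2(\log\mathcal M)^{4+2\gamma}$.

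The theorem rests on the following concentration result for the oracle count

$$
A(s)=\sum_{(m,h)\in\mathcal H_0}I(P^*_{m,h}\le s).
$$

**Proposition 2.** *Suppose that (A1) and (A2) hold and $n,M\to\infty$. Uniformly in $s\in[p^{-3},1]$,*

$$
\mathsf E A(s)=\{1+o(1)\}\mathcal M_0s,\qquad \operatorname{Var}A(s)=O(M^2s+M^3s^2). \tag{6}
$$

*Furthermore,*

$$
\sup_{0\le t\le t_*}\left|\frac{R_0(t)}{\mathcal MG(t)}-\frac{\mathcal M_0}{\mathcal M}\right|\to0\quad\text{in probability}. \tag{7}
$$

### 4.3 Differences with the Pairwise Method

The pairwise method described in Section 1.2 needs a multivariate normal approximation with small relative error, a classification of pairs of hypotheses, and a joint tail bound for each class. Here the bound (6) replaces all three. Its proof takes a few lines and treats all hypotheses alike, whether or not they share a group.

The original proof of the theorem appears in a separate supplement, which we have not been able to consult. Our comparison is therefore with the method of Liu (2013), whose hypotheses the original theorem closely follows. We know of no other proof of the theorem.

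## 5 Discussion

The two terms of the variance bound play different roles. After division by $(\mathcal Ms)^2$, the first has order $1/(\mathcal Ms)$ and explains the truncation in (4). The second has order $1/M$ and allows for tests that share a group. The bound has the same form as the classical variance bound for a U-statistic of order two, although the blocks here are dependent.

Gaussianity enters through the variance inequality and through the independence of uncorrelated blocks. In a two-sample problem, equality of two submatrices does not make the corresponding blocks independent. That case would need a further argument.

## Supplement: Proofs

Constants $C$ depend only on $C_0$ and $L$ and may change from line to line. Statements are for sufficiently large $n$. The eigenvalues of $\mathbf R$ and of its principal submatrices lie in $[C_0^{-2},C_0^2]$.

### S.1 Technical Lemmas

**Lemma 1.** *Let $\xi=(\xi_1,\dots,\xi_M)$ be a centered Gaussian vector, divided into blocks, whose covariance $\Gamma$ is positive definite with $\lambda_{\max}(\Gamma)/\lambda_{\min}(\Gamma)\le\kappa$. Let $F,F_1,\dots,F_M$ be square integrable functions of $\xi$. Suppose that each $F-F_m$ depends only on $\xi_{-m}$, the blocks other than $\xi_m$. Then*

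$$
\operatorname{Var}F\le\kappa\sum_{m=1}^M\mathsf EF_m^2 .
$$

*Proof.* Let $H$ be the space of linear functions $a^\top\xi$ with the $L^2$ inner product. Let $\Pi_m$ be the orthogonal projection onto the linear functions of $\xi_{-m}$. Subtracting such a function from $a^\top\xi$ leaves the coefficient block $a_m$ unchanged. Hence

$$
\sum_m\|(I-\Pi_m)(a^\top\xi)\|^2\ge\lambda_{\min}(\Gamma)\sum_m|a_m|_2^2\ge\kappa^{-1}\|a^\top\xi\|^2,
$$

that is, $\sum_m(I-\Pi_m)\succeq\kappa^{-1}I$ on $H$.

We use the Hermite expansion in its tensor form (Janson, 1997, Chapters 2 and 4). It identifies $F$ isometrically with a sequence of symmetric tensors $f_k\in H^{\otimes k}$, $k\ge0$, where $f_0=\mathsf EF$. Conditional expectation given $\xi_{-m}$ acts on $f_k$ as $\Pi_m^{\otimes k}$. Indeed, in orthonormal coordinates adapted to $\Pi_m$, it deletes the Hermite products that involve a coordinate outside the range of $\Pi_m$.

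Conditional expectation is the best $L^2$ approximation, and $\Pi_m^{\otimes k}\preceq\Pi_m\otimes I^{\otimes(k-1)}$. Therefore

$$
\begin{aligned}
\mathsf EF_m^2\ge\mathsf E\{F-\mathsf E(F\mid\xi_{-m})\}^2
&=\sum_{k\ge1}\langle f_k,(I-\Pi_m^{\otimes k})f_k\rangle\\
&\ge\sum_{k\ge1}\langle f_k,\{(I-\Pi_m)\otimes I^{\otimes(k-1)}\}f_k\rangle .
\end{aligned}
$$

Summing over $m$ gives at least $\kappa^{-1}\sum_{k\ge1}\|f_k\|^2=\kappa^{-1}\operatorname{Var}F$. ∎

**Lemma 2.** *Let $\Gamma,\Gamma'$ be symmetric $K\times K$ matrices with eigenvalues in $[B^{-1},B]$. If $w\ge1$ and $0\le u,v\le w$, then*

$$
|\log Q_\Gamma(u)-\log Q_{\Gamma'}(v)|\le C_B\big(w|u-v|+w^2\|\Gamma-\Gamma'\|\big),
$$

*where $C_B$ depends only on $B$.*

*Proof.* Let $q$ be the tail function of $|Z|_2$, and let $f(x)\propto x^{K-1}e^{-x^2/2}$ be its density. For $x>0$ and $0\le y\le1/(1+x)$, we have $f(x+y)\ge f(x)/e$. Thus $q(x)\ge f(x)/\{e(1+x)\}$, or equivalently $|(\log q)'(x)|\le e(1+x)$.

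The direction $\theta=Z/|Z|_2$ is independent of $|Z|_2$, so

$$
Q_\Gamma(u)=\mathsf E\,q\big(u/\sqrt{\theta^\top\Gamma\theta}\big),\qquad
Q_{\Gamma'}(v)=\mathsf E\,q\big(v/\sqrt{\theta^\top\Gamma'\theta}\big).
$$

For each $\theta$, the two arguments of $q$ are at most $B^{1/2}w$ and differ by at most $B^{1/2}|u-v|+B^{3/2}w\|\Gamma-\Gamma'\|$. The logarithms of the two integrands therefore differ by at most the stated bound. Exponentiate and average over $\theta$. ∎

### S.2 Proof of Proposition 1

Put $\rho=(\log p/n)^{1/2}$ and $a_n=\rho/\log p=(n\log p)^{-1/2}$. By (A1), $\rho\log p\to0$.

We use Bernstein's inequality (Vershynin, 2018, Theorem 2.8.1). For a sum of at most $n$ independent centered variables with bounded sub-exponential norms, it bounds the probability of exceeding $nx$ in absolute value by $2\exp\{-cn\min(x^2,x)\}$. Since $|b_i|_2\le C_0^2$, it applies to $u^\top\hat\Sigma v$ for $u,v\in\{e_1,\dots,e_p,b_1,\dots,b_p\}$, whose bias is $O(1/n)$. A union bound gives, with probability at least $1-p^{-6}$,

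$$
\max_{u,v}|u^\top(\hat\Sigma-\Sigma)v|\le C\rho . \tag{S1}
$$

The matrix $\hat{\mathbf R}=Y^\top Y/n$ has entries $b_i^\top\hat\Sigma b_j/(r_{i,i}r_{j,j})^{1/2}$. So (S1) implies $\|\hat{\mathbf R}-\mathbf R\|_\infty\le C_1\rho$ for a constant $C_1$.

*Part (i).* All error terms below are uniform in the indices. Let $\delta_i=\hat b_i-b_i$. Since $\Sigma b_j=r_{j,j}e_j$, (S1) and (A2) give

$$
\begin{aligned}
\delta_i^\top\hat\Sigma b_j&=r_{j,j}\delta_i(j)+O_P(\rho)|\delta_i|_1=r_{j,j}\delta_i(j)+o_P(a_n),\\
|\delta_i^\top\hat\Sigma\delta_j|&\le C_0|\delta_i|_2|\delta_j|_2+O_P(\rho)|\delta_i|_1|\delta_j|_1=o_P(a_n).
\end{aligned}
$$

Hence

$$
\tilde r_{i,j}=b_i^\top\hat\Sigma b_j+r_{j,j}\delta_i(j)+r_{i,i}\delta_j(i)+o_P(a_n).
$$

As $\delta_i(i)=0$, this shows that $\tilde r_{i,i}=r_{i,i}+O_P(\rho)$, and so $\tilde r_{i,i}\delta_j(i)=r_{i,i}\delta_j(i)+o_P(a_n)$. The terms linear in $\delta$ therefore cancel in (2), leaving

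$$
\hat r_{i,j}=-b_i^\top\hat\Sigma b_j+\tilde r_{i,i}b_j(i)+\tilde r_{j,j}b_i(j)+o_P(a_n). \tag{S2}
$$

Because $r_{i,i}b_j(i)=r_{j,j}b_i(j)=r_{i,j}$, it follows that $\hat r_{i,j}=r_{i,j}+O_P(\rho)$. Thus

$$
\|\tilde T-\mathbf R\|_\infty=O_P(\rho). \tag{S3}
$$

If $\omega_{i,j}=0$, then $b_j(i)=b_i(j)=0$, $\hat b_j(i)^2=o_P(a_n)$ and $\sqrt n\hat{\mathbf R}_{i,j}=O_P(\sqrt{\log p})$. Substituting (S2) in (3) yields

$$
W_{i,j}=\{-\sqrt n\hat{\mathbf R}_{i,j}+o_P(\sqrt n\,a_n)\}\{1+O_P(\rho)\}
=-\sqrt n\hat{\mathbf R}_{i,j}+o_P\{(\log p)^{-1/2}\}.
$$

Each submatrix has at most $L^2$ entries. So, uniformly over $\mathcal H_0$,

$$
V_{m,h}=O_P(\sqrt{\log p}),\qquad |S_{m,h}^{1/2}-V_{m,h}|=o_P\{(\log p)^{-1/2}\}.
$$

By (S3), also $\|\tilde T_m\otimes\tilde T_h-\mathbf R_m\otimes\mathbf R_h\|=O_P(\rho)$. Lemma 2, with $B=2C_0^4$ and $w=O_P(\sqrt{\log p})$, bounds the maximum in (i) by $o_P(1)+O_P(\rho\log p)=o_P(1)$.

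*Part (ii).* Let $\mathcal G_m=\{\|\hat{\mathbf R}_m-\mathbf R_m\|_\infty\le C_1\rho\}$. This event is determined by $Y_m$ and has probability at least $1-p^{-6}$.

Given $s\in[p^{-3},1]$, choose $u$ with $Q_{\mathbf R_m\otimes\mathbf R_h}(u)=s$. The bound $Q_{\mathbf R_m\otimes\mathbf R_h}(u)\le2L^2\exp\{-u^2/(2L^2C_0^4)\}$ shows that $u\le C\sqrt{\log p}$.

Under the null, $Y_h$ is independent of $Y_m$. Given $Y_m$, the entries of $n^{-1/2}Y_m^\top Y_h$ are therefore centered Gaussian with covariance $\hat{\mathbf R}_m\otimes\mathbf R_h$. On $\mathcal G_m$, Lemma 2 gives

$$
\Pr(P^*_{m,h}\le s\mid Y_m)=Q_{\hat{\mathbf R}_m\otimes\mathbf R_h}(u)=s\exp\{O(\rho\log p)\},
$$

with an implied constant depending only on $C_0$ and $L$. ∎

### S.3 Proof of Proposition 2

The formula for the mean follows from Proposition 1(ii), since $p^{-6}=o(s)$.

For the variance, let $\mathcal N_m=\{h\ne m:\Omega_{\mathcal J_m\times\mathcal J_h}=0\}$ and define

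$$
A_m=\sum_{h\in\mathcal N_m}I(P^*_{m,h}\le s),\qquad \nu_m=\mathsf E(A_m\mid Y_m).
$$

The covariance of any collection of the blocks $Y_h$ has condition number at most $\kappa=C_0^4$. The difference $A(s)-A_m$ does not involve $Y_m$, so Lemma 1 gives

$$
\operatorname{Var}A(s)\le\kappa\sum_m\mathsf EA_m^2 .
$$

The Gaussian family $(Y_h)_{h\in\mathcal N_m}$ is uncorrelated with $Y_m$, so its joint law is unchanged by conditioning on $Y_m$. Given $Y_m$, each summand of $A_m$ depends on a single block of this family. A second use of Lemma 1 gives

$$
\operatorname{Var}(A_m\mid Y_m)\le\kappa\sum_{h\in\mathcal N_m}\Pr(P^*_{m,h}\le s\mid Y_m)=\kappa\nu_m .
$$

Now $\nu_m\le2Ms$ on $\mathcal G_m$, $\nu_m\le M$ always, and $\Pr(\mathcal G_m^c)\le s^2$. Hence

$$
\operatorname{Var}A(s)\le\kappa\sum_m\mathsf E(\kappa\nu_m+\nu_m^2)\le3\kappa^2M^2s+5\kappa M^3s^2,
$$

which proves (6).

To prove (7), recall that $G(t)\sim\sqrt{2/\pi}\,t^{-1}e^{-t^2/2}$ as $t\to\infty$. This gives

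$$
\mathcal MG(t_*)\sim(\log\mathcal M/\pi)^{1/2},\qquad
\mathcal MG(t_\dagger)\sim(\pi\log\mathcal M)^{-1/2}. \tag{S4}
$$

Since $\mathcal M\le p^2$, both $p^3G(t_*)$ and $p^3G(t_\dagger)$ tend to infinity.

Fix $\epsilon\in(0,1)$, and take the grid of points $s_k=e^{-k\epsilon}$, $k\ge0$, that are at least $e^{-2\epsilon}G(t_*)$. There are $O(\log M)$ of them, and $\sum_k1/s_k=O\{1/G(t_*)\}$. Chebyshev's inequality and (6) give

$$
\sum_k\Pr\{|A(s_k)-\mathsf EA(s_k)|>\epsilon\mathcal Ms_k\}
=O\left\{\frac1{\mathcal MG(t_*)}+\frac{\log M}{M}\right\}\to0 .
$$

Together with Proposition 1(i), this shows that with probability tending to one,

$$
\max_k\left|\frac{A(s_k)}{\mathcal Ms_k}-\frac{\mathcal M_0}{\mathcal M}\right|\le2\epsilon
\qquad\text{and}\qquad
\max_{\mathcal H_0}\left|\log\frac{P_{m,h}}{P^*_{m,h}}\right|\le\epsilon .
$$

For $0\le t\le t_*$, put $s=G(t)$. Choose grid points $s^-\in[e^{-2\epsilon}s,e^{-\epsilon}s]$ and $s^+\in[\min(1,e^\epsilon s),e^{2\epsilon}s]$. On the event above, $A(s^-)\le R_0(t)\le A(s^+)$. Therefore, simultaneously for all these $t$,

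$$
e^{-2\epsilon}\Big(\frac{\mathcal M_0}{\mathcal M}-2\epsilon\Big)\le\frac{R_0(t)}{\mathcal MG(t)}\le e^{2\epsilon}\Big(\frac{\mathcal M_0}{\mathcal M}+2\epsilon\Big).
$$

As $\epsilon$ is arbitrary, (7) follows. ∎

### S.4 Proof of Theorem 1

On $\mathcal D$ we have

$$
\mathcal MG(\hat t)=\alpha\{R(\hat t)\vee1\}.
$$

To see this, note that $G$ is continuous and $R$ is nonincreasing. Approaching $\hat t$ from within the set in (4) gives "$\le$". If $\hat t>0$, approaching it from below gives "$\ge$". If $\hat t=0$, the latter inequality holds because $G(0)=1$ and $R(0)\le\mathcal M$. Thus, on $\mathcal D$, (7) yields

$$
\mathrm{FDP}(\hat t)=\alpha\,\frac{R_0(\hat t)}{\mathcal MG(\hat t)}=\alpha\,\frac{\mathcal M_0}{\mathcal M}+o_P(1).
$$

Off $\mathcal D$ the threshold is $t_\dagger$. By Proposition 1(i), Markov's inequality, (6) and (S4),

$$
\Pr\{R_0(t_\dagger)\ge1\}\le o(1)+\mathsf EA\{2G(t_\dagger)\}\le o(1)+3\mathcal MG(t_\dagger)\to0 .
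$$

This proves (5), and with it the FDP bound. Since the FDP lies in $[0,1]$, taking expectations in (5) proves the FDR bound. ∎

### S.5 An Example with Unbounded Groups

This example supports Remark 1 and is not used in the proofs above. Take $\Omega=I_p$, $|\mathcal J_m|=m$, $M=\lceil(\log n)^4\rceil$ and $p=1+M(M+1)/2$, with variable $p$ in no group. Let $\hat b_p=e_p$, and let $\hat b_i=e_i+ae_p$ for $i<p$, where $a^2=1/(\sqrt n\log n)$. All hypotheses are null. Every assumption of the original theorem holds, apart from a common bound on the sizes.

For distinct $i,j<p$, (2) and (S1) give, uniformly,

$$
W_{i,j}=-\sqrt n\hat{\mathbf R}_{i,j}-1/\log n+O_P(n^{-1/4}).
$$

Consider the last pair of groups, whose submatrix has $K=M(M-1)$ entries. Given $Y_{M-1}$, the variables $\sqrt n\hat{\mathbf R}_{i,j}$ in this submatrix are centered Gaussian. Their covariance and $\tilde T_{M-1}\otimes\tilde T_M$ are both within $O_P(M\rho)$ of $I_K$ in spectral norm. Hence

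$$
S_{M-1,M}=K+K/(\log n)^2+O_P(\sqrt K),
$$

so that $S_{M-1,M}^{1/2}-\sqrt K=\{1/2+o_P(1)\}(\log n)^2$. The Gaussian concentration bound $\Pr(|Z|_2\ge\sqrt K+x)\le e^{-x^2/2}$ now shows that, with probability tending to one,

$$
P_{M-1,M}\le\exp\{-(\log n)^4/32\}<G(t_\dagger).
$$

This null hypothesis is then rejected, and the FDR tends to one.
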